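\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tR}{\widetilde R}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\Star}{\operatorname{star}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Sample}{\mathsf{Sample}}

\title{A Simpler Proof of the Quantum Speedup\\ for Hypergraph Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

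\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier approximates the energy of a hypergraph using few of its
hyperedges. For a weighted hypergraph with $n$ vertices, $m$ hyperedges and rank
$r$, \citet{LGJY} gave a quantum algorithm that finds an $\eps$-spectral
sparsifier of size $O(n\log n\log r/\eps^2)$ in time
$\tO(r\sqrt{mnr}+r\sqrt{mn}/\eps)$. We give a simpler proof of their theorem,
which also removes the first term of the running time. Importance scores are
computed classically on a small sample. They are described by $\tO(n)$ bits, so a
union bound shows that they are also good for most hyperedges outside the sample.
This replaces quantum graph sparsification, and the only quantum subroutine left
is drawing a random subset by Grover search.
\end{abstract}

\section{Introduction}

Sparsification replaces a large instance by a small one on which the same
questions have nearly the same answers. For a graph, the quantity to preserve is
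usually the Laplacian quadratic form, and it suffices to sample edges according
to their effective resistances \citep{SS}. For a hypergraph, it is the
\emph{energy}, in which each hyperedge pays for the largest squared difference
between two of its vertices.

Quantum computers can sparsify in time sublinear in the number of edges.
\citet{AdW} proved this for graphs. \citet{LGJY} proved it for hypergraphs, by
calling the graph algorithm inside a quantum implementation of an iterative
reweighting scheme. Their construction suggests a question:
\begin{quote}
\emph{Can the same speedup be obtained if the quantum computer is used only to
draw samples?}
\end{quote}
We show that it can. The resulting algorithm is easier to analyze, and it is
faster when the rank is large.

\paragraph{Hypergraph Sparsification}
The problem was posed by \citet{SY}. \citet{KKTY} reached nearly linear size by
measuring each hyperedge with the effective resistances of an auxiliary graph.
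\citet{Lee} and \citet{JLS} independently lowered the size to
$O(n\log n\log r/\eps^2)$, and the latter also found the auxiliary graph in
nearly linear time. Table~\ref{tab} compares the fast algorithms of this
size.\footnote{The notation $\tO$ hides factors polylogarithmic in $m,n,r$ and
$1/\eps$. ``With high probability'' means with probability $1-O(1/n)$.}

\begin{table}[ht]
\centering\small
\caption{Constructing sparsifiers with $O(n\log n\log r/\eps^2)$ hyperedges}
\label{tab}
\begin{tabular}{llp{5.2cm}}
\toprule
Reference & Time complexity & Quantum subroutines\\
\midrule
\citet{JLS} & $\tO(mr)$ & none\\
\citet{LGJY} & $\tO(r\sqrt{mnr}+r\sqrt{mn}/\eps)$ &
graph sparsification, multi-copy state preparation, sum estimation\\
This work & $\tO(r\sqrt{mn}/\eps)$ & subset sampling\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Results}
We prove the following in the computational model of \citet{LGJY}.

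\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
An $\eps$-spectral sparsifier with $O(n\log n\log r/\eps^2)$ hyperedges can be
found with high probability in quantum time $\tO(r\sqrt{mn}/\eps)$.
\end{theorem}

This implies their main result, Theorem~4.1. The additional term $r\sqrt{mnr}$
in that theorem is the larger one when $\eps>r^{-1/2}$.

\paragraph{Techniques}
\citet{LGJY} run the reweighting scheme of \citet{JLS} on the entire input. Each
iterate is then a graph with up to $m(r-1)$ edges, too large to write down. It
must be represented by a quantum circuit and sparsified, and the resulting errors
must be followed through the iteration.

We sample first and reweight afterwards. Every hyperedge has a score, initially
$1$. In each round we draw $\tO(n)$ hyperedges according to the scores, run the
classical scheme on them, and record a resistance sketch of the resulting graph.
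The sketch proposes a new score for every hyperedge of the input. On all but a
few sampled hyperedges, the proposal is at most a quarter of the current score.
There are only $2^{\tO(n)}$ sketches, so a Chernoff bound and a union bound
extend this conclusion from the sample to the input. Our upper bound on the total
score therefore halves in each round, and reaches $\tO(n)$ after $\log m$ rounds.

Hyperedges are always drawn by independent coin flips with known biases. There
is thus no normalizing constant to estimate, and no estimation error to carry
through the concentration argument.

We import three nontrivial tools. The resistance sketch of \citet{SS} and the
chaining inequality of \citet{Lee} are imported by \citet{LGJY} as well. The third
is subset sampling by Grover search, which takes the place of their three quantum
subroutines. Everything else, apart from textbook facts, is proved below. This
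includes the two classical ingredients, Propositions~\ref{prop:sampling}
and~\ref{prop:fit}, which are not new.

\paragraph{Related Works}
Our loop is modeled on the repeated halving and refinement sampling of
\citet{CLMMPS} for matrices; \citet{AG} gave a quantum version of repeated
halving. Those analyses use the behavior of leverage scores when one row is added
to the sample. The auxiliary graph of a hypergraph comes from an approximate
optimization over the whole sample, and counting lets us ignore how it depends on
any one hyperedge. The counting argument itself is the Occam's razor principle of
\citet{BEHW}, a finite form of the $\eps$-net theorem of \citet{HW}. Solving a
sample and bounding the number of violators is also the idea of
\citet{Clarkson} for linear programs, which \citet{OV} combine with quantum
sampling. Our contribution is to apply this principle to resistance sketches.

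A recent preprint of \citet{LZ} states a chaining bound without the factor
$\log r$, and applies it to the algorithm of \citet{LGJY} by changing the number
of samples. We do not use that bound.

\section{Preliminaries}

\subsection{Notation}

The input is $H=(V,E,w)$, where $|V|=n$, $|E|=m$, $w\in\R_{\ge0}^E$, and
$2\le|e|\le r\le n$ for all $e\in E$. We assume $m\ge n$, since smaller inputs
can be returned unchanged. The parameters $m$ and $r$ keep their values when a
subroutine is run on part of $H$. For a hyperedge $e$ with least vertex $a_e$,
let $\Star(e)=\{\{a_e,v\}:v\in e\setminus\{a_e\}\}$. We write
$p(A)=\sum_{e\in A}p_e$ and $\log=\log_2$, and we set $0\cdot\infty=0$.

\subsection{Laplacians and Resistance Sketches}

A graph $G$ on $V$ with edge weights $c\ge0$ has the Laplacian $L_G$ given by
$x^\top L_Gx=\sum_{\{u,v\}}c_{uv}(x_u-x_v)^2$. Graphs are added and scaled by
adding and scaling their weights.

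\begin{definition}[Effective Resistance]
For $u\ne v$, define $R_G(u,v)\in(0,\infty]$ by
\[
1/R_G(u,v)=\min\{x^\top L_Gx:\ x_u-x_v=1\}.
\]
For $e\subseteq V$, let $R_G(e)$ be the largest resistance of a pair in $e$.
\end{definition}

The resistance is infinite between different components. Within a component it
equals $\|L_G^{+/2}(\delta_u-\delta_v)\|^2$, where $\delta_u$ is a standard basis
vector and $L_G^{+/2}$ is the square root of the pseudoinverse.

\begin{definition}[Sketch]
A \emph{sketch} $\sigma$ gives each vertex $v$ a label in $\{1,\dots,n\}$ and a
vector $Z_v$ of a fixed dimension $O(\log m)$. Let
$\tR_\sigma(u,v)=\|Z_u-Z_v\|^2$ if the labels of $u$ and $v$ agree, and $\infty$
otherwise. We call $\sigma$ a \emph{sketch of $G$} if
$R_G\le\tR_\sigma\le2R_G$ on all pairs.
\end{definition}

\begin{theorem}[Resistance Sketching, Theorem 2 in \citet{SS}]\label{thm:sketch}
Given a graph on $V$ with $M$ edges, a classical algorithm computes a sketch of
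it in time $\tO(M+n)$, with failure probability at most $m^{-2}$.
\end{theorem}

Appendix~\ref{app:resistance} gives the parameter choices for this form of the
theorem.

\subsection{Hypergraph Sparsification}

\begin{definition}[Energy and Spectral Sparsifier]
The energy of $x\in\R^V$ is $Q_H(x)=\sum_{e}w_eQ_e(x)$, where
$Q_e(x)=\max_{u,v\in e}(x_u-x_v)^2$. A reweighted subhypergraph $\widetilde H$ is
an \emph{$\eps$-spectral sparsifier} of $H$ if
$|Q_{\widetilde H}(x)-Q_H(x)|\le\eps\,Q_H(x)$ for all $x$.
\end{definition}

We write $G\preceq\kappa H$ if $x^\top L_Gx\le\kappa\,Q_H(x)$ for all $x$. For
$p\in[0,1]^E$, the random hypergraph $H[p]$ contains each $e$ independently with
probability $p_e$, and gives it weight $w_e/p_e$.

\subsection{Quantum Computing and Speedup}

As in \citet{LGJY}, an oracle $\cO_H$ returns the size, vertices and weight of a
hyperedge from its index, and may be queried in superposition. The algorithm has
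a quantum-read, classical-write memory (QRAM). Time counts gates, queries and
memory operations. Numbers are stored in words of $\tO(1)$ bits, and rounding
errors in arithmetic are disregarded. In particular, a sketch is a string of
\[
b=\tO(n)
\]
bits. (The proof also works with exact real numbers; see Remark~\ref{rem:real}.)

\begin{theorem}[Subset Sampling, Section 4.1.3 in \citet{AdW}]\label{thm:sample}
Given an oracle for $q\in[0,1]^E$ and a number $K\ge\max\{1,\|q\|_1\}$, a quantum
algorithm $\Sample(q,K)$ returns a subset of $E$ of size $\tO(K)$, using
$\tO(\sqrt{mK})$ oracle calls and other operations. Up to total variation
distance $m^{-2}$, the subset contains each $e$ independently with probability
$q_e$.
\end{theorem}

The algorithm uses Grover search to list the indices whose coins came up heads,
with the coins supplied by a hash function of limited independence. The cited
statement bounds the expected time. For the form above, repeat each search
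$O(\log m)$ times and stop once $O(K+\log m)$ indices have been found.

\section{Quantum Algorithm for Leverage Score Overestimates}

In this section we compute sampling probabilities of total mass $\tO(n)$. We use
a truncated version of the overestimates of \citet{JLS}.

\begin{definition}[Overestimate]
A vector $p\in[0,1]^E$ is an \emph{overestimate for $H$ with margin $\lambda$} if
there is a graph $G\preceq H$ such that
$p_e\ge\min\{1,\lambda w_eR_G(e)\}$ for all $e\in E$.
\end{definition}

We need two classical facts. The first says that a polylogarithmic margin is
enough for sparsification.

\begin{proposition}[Sampling, after \citet{Lee} and \citet{JLS}]
\label{prop:sampling}
There is a universal constant $C\ge1$ with the following property. Let
$0<\eps\le1$ and $0<\delta\le1/n$, and let $p$ be an overestimate for $H$ with
margin
\[
\lambda(\eps,\delta):=C\eps^{-2}\log r\,\log(1/\delta).
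\]
Then $H[p]$ is an $\eps$-spectral sparsifier of $H$ with probability at least
$1-\delta$.
\end{proposition}

The second produces overestimates for a hypergraph that is small enough to read.
For a sketch $\sigma$, put
\[
d_\sigma(e)=4\max_{f\in\Star(e)}\tR_\sigma(f).
\]
This takes $\tO(r)$ time to evaluate. If $\sigma$ is a sketch of $G$, the triangle
inequality (Lemma~\ref{lem:resistance}(b)) gives
\begin{equation}\label{eq:upper}
R_G(e)\le d_\sigma(e)\qquad\text{for every }e\in E.
\end{equation}

\begin{proposition}[Fitting a Sketch, after \citet{JLS}]\label{prop:fit}
Let $H'=(V,E',w')$ be an explicitly given hypergraph of rank at most $r$. A
classical algorithm $\Fit(H')$ runs in time $\tO(n+r|E'|)$ and, except with
probability $O(m^{-2}\log r)$, returns a sketch $\sigma$ of a graph $G\preceq H'$
such that
\[
\sum_{e\in E'}w'_e\,d_\sigma(e)\le32n.
\]
\end{proposition}

Algorithm~\ref{alg:over} repeatedly fits a sketch to a sample and uses it to lower
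the scores of all hyperedges. Its parameters are
\begin{equation}\label{eq:parameters}
T=\lceil\log m\rceil,\qquad \rho=2T\lambda(1,m^{-2}),\qquad
K=1024\rho n+32(b+2\ln m)=\tO(n).
\end{equation}
The score vectors are never written down. They are evaluated on demand from the
stored sketches.

\begin{algorithm}[htb]
\caption{$\mathsf{Overestimate}(\cO_H)$}\label{alg:over}
\begin{algorithmic}[1]
\REQUIRE The oracle $\cO_H$.
\ENSURE Query access to an overestimate $z$ with margin $1$ and $\|z\|_1\le K$.
\STATE Define $p^{(0)}_e=1$ for all $e$.
\FOR{$t=0$ to $T-1$}
\STATE $S_t\gets\Sample(2^{t-T}p^{(t)},K)$.
\STATE Let $H_t$ consist of the hyperedges $e\in S_t$, with weights
$w_e/p^{(t)}_e$.\label{line:weights}
\STATE $\sigma_t\gets\Fit(H_t)$. Store $\sigma_t$ in QRAM.
\STATE Define $p^{(t+1)}_e=\min\{p^{(t)}_e,\ \rho w_ed_{\sigma_t}(e)\}$ for all $e$.
\ENDFOR
\RETURN $z=p^{(T)}$.
\end{algorithmic}
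\end{algorithm}

The weights in line~\ref{line:weights} deliberately do not compensate for the
factor $2^{t-T}$. As a result, $H_t$ is distributed as a subhypergraph of
$H[p^{(t)}]$, and this is what keeps the new scores valid.

\begin{theorem}[Quantum Overestimates]\label{thm:over}
Algorithm~\ref{alg:over} runs in time $\tO(r\sqrt{mn})$. With high probability,
$z$ is an overestimate for $H$ with margin $1$, and $\|z\|_1\le K$. A quantum
query to $z$ takes time $\tO(r)$.
\end{theorem}

Proposition~\ref{prop:fit} and Theorem~\ref{thm:over} are proved in
Appendix~\ref{app:over}. Proposition~\ref{prop:sampling} is proved, independently
of both, in Appendix~\ref{app:main}.

\section{Quantum Hypergraph Sparsification}

One more quantum sample gives a sparsifier with $\tO(n/\eps^2)$ hyperedges. That
is small enough to process classically, and the same two propositions then remove
the surplus logarithms.

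\begin{algorithm}[htb]
\caption{$\mathsf{Sparsify}(\cO_H,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The oracle $\cO_H$ and an accuracy $\sqrt{n/m}\le\eps<1$.
\ENSURE An $\eps$-spectral sparsifier of $H$.
\STATE $z\gets\mathsf{Overestimate}(\cO_H)$ and $\lambda\gets\lambda(\eps/3,1/n)$.
\STATE Define $p_e=\min\{1,\lambda z_e\}$. Draw $H'=(V,E',w')=H[p]$ using
$\Sample(p,\lambda K)$.
\STATE $\sigma\gets\Fit(H')$, and
$p'_e\gets\min\{1,\lambda w'_ed_\sigma(e)\}$ for $e\in E'$.
\RETURN $H'[p']$, drawn classically.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum Hypergraph Sparsification]\label{thm:main}
Let $H$ be a hypergraph with $n$ vertices, $m$ hyperedges, rank $r$ and
nonnegative weights, and let $\eps>0$. Given $\cO_H$, a quantum algorithm running
in time $\tO(r\sqrt{mn}/\eps)$ lists, with high probability, the hyperedges and
weights of an $\eps$-spectral sparsifier of $H$ of size
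$O(n\log n\log r/\eps^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
The factor $r$ is the cost of processing one hyperedge. The number of calls to
$\cO_H$ is $\tO(\sqrt{mn}/\eps)$ for every rank.
\end{remark}

\begin{remark}
For $r=2$ we recover the running time of \citet{AdW}. Quantum graph
sparsification is thus a special case of the proof rather than an ingredient of
it.
\end{remark}

\section{Applications}

The energy of an indicator vector is the weight of the corresponding cut. Hence
Theorem~\ref{thm:main} can be used in the cut applications of \citet{LGJY}. We
record two of them.

\begin{corollary}[Cut Sparsifiers and Mincut]
Let $0<\eps\le1$. With high probability, a quantum algorithm finds in time
$\tO(r\sqrt{mn}/\eps)$ a reweighted subhypergraph of size
$O(n\log n\log r/\eps^2)$ that preserves all cuts within a factor $1\pm\eps$. A
$(1+\eps)$-approximate mincut can be found with high probability in time
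$\tO(r\sqrt{mn}/\eps+rn^2/\eps^2)$.
\end{corollary}

For the second claim, sparsify with accuracy $\eps/3$ and run the exact algorithm
of \citet{KW}, which takes time $\tO(Mnr)$ on $M$ hyperedges. The approximation
ratio is $(1+\eps/3)/(1-\eps/3)\le1+\eps$.

\section{Conclusion and Future Works}

Classical hyperedge scores have short descriptions, so they can be learned from
samples small enough for Grover search to list. This alone accounts for the
quantum speedup. We leave two questions.
\begin{itemize}
\item The counting step uses nothing about Laplacians. Which other
sparsification problems have scores with comparably short descriptions?
\item Is the factor $r$ in the running time necessary, as \citet{LGJY}
conjecture?
\end{itemize}

\appendix

\section{Properties of Effective Resistance}\label{app:resistance}

\begin{lemma}\label{lem:resistance}
Let $G$ be a graph on $V$ with weights $c$.
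\begin{enumerate}
\item[(a)] If $G=\sum_i\theta_iG_i$ with $\theta_i\ge0$, then
$1/R_G(f)\ge\sum_i\theta_i/R_{G_i}(f)$ for every pair $f$.
\item[(b)] $R_G(e)\le4\max_{f\in\Star(e)}R_G(f)$ for every hyperedge $e$.
\item[(c)] \textup{(Foster)} $\sum_fc_fR_G(f)\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The minimum of a sum is at least the sum of the minima.
(b) If the right side is finite, then $e$ lies in one component, where
$\sqrt{R_G}$ is a Euclidean distance. Apply the triangle inequality through
$a_e$.
(c) The sum equals $\operatorname{Tr}(L_GL_G^+)=\operatorname{rank}L_G$.
\end{proof}

\begin{remark}[Parameters in Theorem~\ref{thm:sketch}]
Label each vertex by its component, embed each component with a small constant
error, and rescale. Using $O(\log m)$ random projections makes the failure
probability $m^{-2}$. The original time bound contains the logarithm of the
weight ratio, through the accuracy required of the Laplacian solver. Like
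\citet{LGJY}, we omit this factor. Indeed, an error vector $h$ satisfies
$(h_u-h_v)^2\le R_G(u,v)\,h^\top L_Gh$, and the exact coordinate vectors of the
embedding have total energy at most $M$. So a relative accuracy of
$1/(100\sqrt M)$ in the energy norm suffices for all weights.
\end{remark}

\section{Proof of Theorem~\ref{thm:over}}\label{app:over}

We begin with the classical subroutine. The iteration is that of \citet{JLS}, who
adapted it from \citet{CCLY}.

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Discard hyperedges of weight zero, and let $\ell=\lceil\log r\rceil$. For
$e\in E'$ and $f\in\Star(e)$, start with $c^{(1)}_{e,f}=w'_e/(|e|-1)$. For
$i=1,\dots,\ell$, let $G_i$ be the sum of the stars with weights $c^{(i)}$.
Compute a sketch of $G_i$, with estimates $\tR_i$, and set
\[
s^{(i)}_e=\sum_{f\in\Star(e)}c^{(i)}_{e,f}\tR_i(f),\qquad
c^{(i+1)}_{e,f}=c^{(i)}_{e,f}\cdot\frac{w'_e\tR_i(f)}{s^{(i)}_e}.
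\]
Return a sketch $\sigma$ of $G=\frac1\ell\sum_{i=1}^\ell G_i$. The time and
failure probability are those of $\ell+1$ calls to Theorem~\ref{thm:sketch}.

The weights on the star of $e$ are always positive and sum to $w'_e$. Hence
$G_i\preceq H'$ for each $i$, and so $G\preceq H'$. It also follows that
$c^{(\ell+1)}_{e,f}/c^{(1)}_{e,f}\le r\le2^\ell$. By
Lemma~\ref{lem:resistance}(a), $R_G(f)$ is at most the harmonic mean of the
numbers $\tR_i(f)$, and thus at most their geometric mean. For $f\in\Star(e)$,
telescoping the update gives
\[
w'_eR_G(f)\le\Bigl(\prod_{i=1}^\ell w'_e\tR_i(f)\Bigr)^{1/\ell}
=\Bigl(\frac{c^{(\ell+1)}_{e,f}}{c^{(1)}_{e,f}}\prod_{i=1}^\ell s^{(i)}_e\Bigr)^{1/\ell}
\le\frac2\ell\sum_{i=1}^\ell s^{(i)}_e.
\]
Lemma~\ref{lem:resistance}(c) gives $\sum_es^{(i)}_e\le2n$ for each $i$. Therefore
\[
\sum_{e\in E'}w'_ed_\sigma(e)
\le8\sum_{e\in E'}w'_e\max_{f\in\Star(e)}R_G(f)\le32n.\qedhere
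\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
We show by induction on $t$ that, apart from an event of probability
$O(m^{-2}\log r)$ in each round,
\begin{enumerate}
\item[(i)] for each $s<t$, $\sigma_s$ is a sketch of a graph $G_s\preceq2H$;
\item[(ii)] $2^{t-T}\|p^{(t)}\|_1\le K$.
\end{enumerate}
Both hold for $t=0$, since $2^{-T}m\le1$. Condition on a history for which they
hold at $t$, and write $p=p^{(t)}$ and $\alpha=2^{t-T}$. By (ii) and
Theorem~\ref{thm:sample}, at a cost of $m^{-2}$ in probability we may take $S_t$
to contain each $e$ independently with probability $\alpha p_e$.

\medskip\noindent\emph{The scores stay valid.}
Let $G=\frac1{2T}\sum_{s<t}G_s$. Then $G\preceq H$ by (i).
Lemma~\ref{lem:resistance}(a) and \eqref{eq:upper} give
$R_G(e)\le2T\,d_{\sigma_s}(e)$ for all $s<t$. Since $p_e$ is the minimum of $1$
and the numbers $\rho w_ed_{\sigma_s}(e)$,
\begin{equation}\label{eq:valid}
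p\text{ is an overestimate for $H$ with margin }\rho/(2T)=\lambda(1,m^{-2}).
\end{equation}
By Proposition~\ref{prop:sampling}, $Q_{H[p]}\le2Q_H$ except with probability
$m^{-2}$. We can generate $H_t$ from $H[p]$ by retaining each hyperedge with
probability $\alpha$, without changing its weight. Deleting hyperedges only lowers
the energy, so $Q_{H_t}\le2Q_H$ as well. When $\Fit$ succeeds, its graph
$G_t\preceq H_t$ therefore satisfies $G_t\preceq2H$. This proves (i) for $t+1$.

\medskip\noindent\emph{The bound on the total score halves.}
For every possible sketch $\sigma$, consider the hyperedges on which it makes too
little progress:
\[
A_\sigma=\{e\in E:\ \rho w_ed_\sigma(e)>p_e/4\}.
\]
There are at most $2^b$ such sets, and they are determined before $S_t$ is drawn.
For a fixed $\sigma$, the variable $|A_\sigma\cap S_t|$ is a sum of independent
indicators with mean $\mu=\alpha p(A_\sigma)$. If $\mu>K/4$, the Chernoff bound
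gives
\[
\Pr\bigl[\,|A_\sigma\cap S_t|\le K/8\,\bigr]\le\exp(-\mu/8)\le\exp(-K/32)
\le2^{-b}m^{-2}.
\]
So, except with probability $m^{-2}$, the implication
\begin{equation}\label{eq:occam}
|A_\sigma\cap S_t|\le K/8\quad\Longrightarrow\quad\alpha p(A_\sigma)\le K/4
\end{equation}
holds for all $\sigma$ at once. In particular it holds for $\sigma_t$, however
that sketch depends on the sample.

Each $e\in A_{\sigma_t}\cap S_t$ contributes more than $1/(4\rho)$ to the sum
$\sum_{e\in S_t}(w_e/p_e)\,d_{\sigma_t}(e)$, which is at most $32n$ by
Proposition~\ref{prop:fit}. Hence $|A_{\sigma_t}\cap S_t|\le128\rho n\le K/8$,
and \eqref{eq:occam} applies. The new score is at most $p_e$ on $A_{\sigma_t}$ and
at most $p_e/4$ elsewhere, so
\[
2\alpha\|p^{(t+1)}\|_1\le2\alpha p(A_{\sigma_t})+\tfrac12\alpha\|p\|_1
\le\tfrac K2+\tfrac K2=K.
\]
This proves (ii) for $t+1$.

\medskip\noindent\emph{Conclusion.}
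The total failure probability is $O(Tm^{-2}\log r)=O(1/n)$. At $t=T$, (ii) says
that $\|z\|_1\le K$. Statement \eqref{eq:valid} used only (i), so it also holds
at $t=T$ and gives margin at least $1$.

To evaluate $p^{(t)}_e$ in superposition, query $\cO_H$, compute $d_{\sigma_s}(e)$
from the at most $T$ sketches in QRAM, take the minimum defining $p^{(t)}_e$, and
uncompute. This takes time $\tO(r)$. Each of the $T$ rounds thus spends
$\tO(r\sqrt{mK})$ time in $\Sample$ and $\tO(rK)$ time in $\Fit$. Both are
$\tO(r\sqrt{mn})$, because $K=\tO(n)$ and $n\le m$.
\end{proof}

\begin{remark}[Exact Real Numbers]\label{rem:real}
The word length was used only to count the sets $A_\sigma$, and the count does not
depend on it. Fix one of the $n^n$ labelings. Then $A_\sigma$ is determined by
which of the at most $mr$ quadratics $16\rho w_e\|Z_{a_e}-Z_v\|^2-p_e$ are
positive, and these have $O(n\log m)$ variables. By the theorem of
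\citet{Warren}, $N$ real quadratics in $D$ variables have at most $(O(N))^D$ such
sign patterns. So for real-valued sketches the proof holds verbatim with
$b=O(n\log^2m)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove Proposition~\ref{prop:sampling}. We follow the symmetrization
argument of \citet{Lee}, and take a higher moment in order to get a tail bound.
Below, the $\xi_j$ are independent uniform signs, $\|X\|_{L^k}=(\E|X|^k)^{1/k}$,
and $\lesssim$ hides a universal constant.

\begin{lemma}[Corollary 2.13 in \citet{Lee}]\label{lem:lee}
Let $a_1,\dots,a_s\in\R^n$ be unit vectors and let $D\ge2$. Consider finitely many
functions $N_j(y)=\max_{i\in I_j}\theta_{j,i}|\langle a_i,y\rangle|$, where
$|I_j|\le D$ and $\theta_{j,i}\in[0,1]$. For every subset $Y$ of the Euclidean
unit ball,
\[
\E\sup_{y\in Y}\sum_j\xi_jN_j(y)^2\lesssim\sqrt{\log(s+n)\log D}\;
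\sup_{y\in Y}\Bigl(\sum_jN_j(y)^2\Bigr)^{1/2}.
\]
\end{lemma}

We also use the moment form of concentration for Rademacher sums
\citep[Theorem~4.7]{LT}. If $U$ is a bounded set of vectors and
$X=\sup_{u\in U}|\sum_j\xi_ju_j|$, then
\begin{equation}\label{eq:moments}
\|X\|_{L^k}\lesssim\E X+\sqrt k\,\sup_{u\in U}\|u\|_2\qquad(k\ge1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Let $G\preceq H$ witness the margin $\lambda=\lambda(\eps,\delta)$, and put
\[
k=\log(1/\delta)\ge\log n,\qquad B=\{x:Q_H(x)\le1\},\qquad
\Delta=\sup_{x\in B}|Q_{H[p]}(x)-Q_H(x)|.
\]
The variable $\Delta$ is bounded. By homogeneity, it suffices to show that
$\Pr[\Delta>\eps]\le\delta$.

Hyperedges with $p_e=1$ or $w_e=0$ cause no error. All others satisfy
$0<\lambda w_eR_G(e)\le p_e$. Let $S$ be the set of these others that are sampled,
and let $\phi_e=w_eQ_e/p_e$. Since $\E Q_{H[p]}=Q_H$, symmetrization
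\citep[Lemma~6.3]{LT} gives
\[
\|\Delta\|_{L^k}\le2\|X\|_{L^k},\qquad\text{where }
X=\sup_{x\in B}\Bigl|\sum_{e\in S}\xi_e\phi_e(x)\Bigr|.
\]

Fix $S$, and with it $\Delta$. For $x\in B$, the vector $y=L_G^{1/2}x$ lies in
the unit ball, because $G\preceq H$. For each pair $u,v$ in one component of $G$,
define the unit vector $a_{uv}=L_G^{+/2}(\delta_u-\delta_v)/\sqrt{R_G(u,v)}$. Then
$x_u-x_v=\sqrt{R_G(u,v)}\,\langle a_{uv},y\rangle$, so for $e\in S$,
\[
\lambda\phi_e(x)=\max_{\{u,v\}\subseteq e}\theta_{e,uv}^2\langle a_{uv},y\rangle^2,
\qquad\text{where }\theta_{e,uv}^2=\frac{\lambda w_eR_G(u,v)}{p_e}\le1.
\]
In particular $\phi_e\le1/\lambda$ on $B$. Also
$\sum_{e\in S}\phi_e\le Q_{H[p]}\le1+\Delta$ on $B$, and hence
$\sum_{e\in S}\phi_e^2\le(1+\Delta)/\lambda$ there.

Apply Lemma~\ref{lem:lee} with $N_e(y)^2=\lambda\phi_e(x)$, $s\le n^2$ and
$D=r^2$. The absolute value in $X$ costs at most a factor $2$, since $0\in B$ and
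the signs are symmetric. We obtain
$\E_\xi X\lesssim\sqrt{\log n\log r\,(1+\Delta)/\lambda}$. By
\eqref{eq:moments},
\[
(\E_\xi X^k)^{1/k}\lesssim\sqrt{\frac{k\log r}{\lambda}}\,\sqrt{1+\Delta}
\le\frac{\eps}{\sqrt C}\,(1+\Delta).
\]
Now take the $L^k$ norm over $S$. For $C$ large enough,
$\|\Delta\|_{L^k}\le\frac\eps4(1+\|\Delta\|_{L^k})$, and so
$\|\Delta\|_{L^k}\le\eps/2$. Markov's inequality gives
$\Pr[\Delta>\eps]\le2^{-k}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps\ge1$, return the empty hypergraph. If $\eps<\sqrt{n/m}$, return $H$: it
has fewer than $n/\eps^2$ hyperedges, and reading it takes time
$\tO(mr)\le\tO(r\sqrt{mn}/\eps)$. Otherwise run Algorithm~\ref{alg:main}. Each of
the constantly many claims below holds with high probability.

By Theorem~\ref{thm:over}, $z$ has margin $1$ and $\|z\|_1\le K$. As
$\lambda\ge1$, the vector $p$ has margin $\lambda$ and $\|p\|_1\le\lambda K$. By
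Theorem~\ref{thm:sample} and Proposition~\ref{prop:sampling}, $H'$ is an
$(\eps/3)$-spectral sparsifier of $H$ with $\tO(n/\eps^2)$ hyperedges.

By Proposition~\ref{prop:fit} and \eqref{eq:upper}, $p'$ is an overestimate for
$H'$ with margin $\lambda$, and $\|p'\|_1\le32\lambda n$. Hence $H'[p']$ is an
$(\eps/3)$-spectral sparsifier of $H'$. Since $(1+\eps/3)^2\le1+\eps$ and
$(1-\eps/3)^2\ge1-\eps$, it is an $\eps$-spectral sparsifier of $H$. By the
Chernoff bound, its size is at most $64\lambda n=O(n\log n\log r/\eps^2)$.

Computing $z$ takes time $\tO(r\sqrt{mn})$. Drawing $H'$ takes time
$\tO(r\sqrt{m\lambda K})=\tO(r\sqrt{mn}/\eps)$. The remaining classical steps take
time $\tO(rn/\eps^2)$, and $n/\eps^2\le\sqrt{mn}/\eps$ because
$\eps\ge\sqrt{n/m}$.
\end{proof}

\end{document}
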